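\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hist}{\mathbf{H}}
\DeclareMathOperator{\med}{med}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Signal Control of FIFO Road Networks under Time-Varying Route Choice: The Optimal Worst-Case Queue Is $e^{\Theta(1/\epsilon)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study signalized networks of first-in-first-out (FIFO) lanes in which the mix of routes may change arbitrarily, provided that the demand of every window of $w$ slots leaves, in conditional expectation, a fraction $\epsilon$ of the capacity unused. Lanes have unlimited storage, entry can be metered, arrivals per slot are bounded, and each vehicle fixes a route of bounded length when it arrives. We construct a randomized controller, run by junctions that exchange messages with their neighbors, that keeps the expected queue length and travel time below $w^{80}e^{C/\epsilon}$ at all times, with $C$ independent of $\epsilon$ and $w$. The controller is not told $\epsilon$, $w$ or the future turns of any vehicle. The order of the exponent is optimal in the worst case: on a four-lane network with $w=1/\epsilon$, a periodic demand forces a mean queue length of $e^{\Omega(1/\epsilon)}$ under every controller, even a centralized one that knows the demand in advance.
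\end{abstract}

\section{Introduction}

A traffic signal decides when a lane moves. It cannot decide where the vehicles go, and it cannot change their order within the lane. A performance guarantee for signal control should therefore respect the FIFO order and assume as little as possible about the choices of drivers.

Wongpiromsarn, Uthaicharoenpong, Wang, Frazzoli and Wang \cite{W12} adapted backpressure routing \cite{TE92} to traffic signals. Their main theorem states that a local rule stabilizes every arrival rate vector in the interior of the capacity region. It assumes that the traffic states, which determine the discharge rates, are i.i.d., that arrivals have fixed rates, and that every green movement always has enough vehicles to run at full rate. Varaiya \cite{V13} treats unsaturated movements with known, constant turning ratios. Later work addresses green time constraints \cite{W14}, unknown turning ratios \cite{G14} and switch-over delay \cite{H17}. A recent review \cite{Rev26} lists time-invariant routing among the basic assumptions of this theory.

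The closest positive result for FIFO lanes is due to Bramson, D'Auria and Walton \cite{BDW17}. Their proportional scheduler uses no route information and is maximally stable when the arrivals on each route are i.i.d. Related policies for flow networks are studied in \cite{NC19}. However, the analysis in \cite{BDW17} relies on a fixed rate for each route.

Adversarial queueing theory \cite{B01} drops this requirement and only bounds the load injected in each time window. Stable protocols are known in that setting, also under scheduling constraints \cite{A01,LJA14,C19}, but they choose which packet of a queue is served next. Work-conserving FIFO service is unstable \cite{A01}, even at arbitrarily low load \cite{BGL05}.

Our objective is to determine how short the queues can be kept when lanes are FIFO and the route mix is arbitrary. Let $\epsilon$ be the spare fraction of capacity over windows of $w$ slots. For networks with unlimited storage, metered entry, bounded arrivals and bounded routes fixed on arrival, we prove two results.
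\begin{itemize}
\item One randomized controller achieves expected queue length and travel time at most $w^{80}e^{C/\epsilon}$ for all $\epsilon$ and $w$ (Theorem~\ref{thm:main}). The constant $C$ depends on the network and on the bounds for arrivals and routes, and it is not explicit. In this model, the maximum throughput conclusion of \cite{W12} follows without the i.i.d.\ and saturation assumptions (Corollary~\ref{cor:stat}).
\item On one fixed network with $w=1/\epsilon$, no controller does better than $e^{\Omega(1/\epsilon)}$. For small $\epsilon$, every deterministic controller that cannot see the routes of vehicles waiting to enter can be made unstable there (Theorem~\ref{thm:lower}).
\end{itemize}
Thus advance knowledge of the routes does not improve the order of the worst-case exponent. In exchange, our controller needs more than that of \cite{W12}: it holds vehicles at entry, and adjacent junctions exchange messages.

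Several ingredients are borrowed. Serving arrivals in successive batches is standard \cite{AB03}, and holding traffic for about a frame at each hop goes back to stop-and-go queueing \cite{Go90}. The fact that a bounded sequence looks nearly constant at a random time scale underlies selective prediction \cite{D13,QV19}. These ideas alone lose capacity in proportion to the change in demand between frames. With $m$ candidate scales that change can be of order $m^{-1/2}$, which leads to an exponent $1/\epsilon^2$. Our main new ingredient is a release rule under which FIFO lanes absorb small changes in demand. It reduces the loss to order $1/m$.

Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:prob} states the problem. The controller is described in Section~\ref{sec:contr} and analyzed in Section~\ref{sec:eval}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists open questions.

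\section{Preliminaries}
\label{sec:prelim}

Time is slotted. We write $Q(t)$ for the total number of vehicles at the start of slot $t$, including those waiting to enter. The history $\Hist(t)$ comprises all events before slot $t$, including the routes of the vehicles that have arrived and the random choices of the controller. Positive parts of vectors are taken by coordinates, and $\med$ denotes the median of three numbers.

\begin{definition}
The \emph{mean queue length} is $\bar Q=\limsup_{t\to\infty}\frac1t\sum_{s<t}\E Q(s)$. The network is \emph{stable} if $\bar Q<\infty$.
\end{definition}

By Markov's inequality, this implies the stability criterion of \cite{W12} taken in expectation. We use the following form of the Azuma--Hoeffding inequality.

\begin{proposition}
\label{prop:azuma}
Let $\zeta_1,\dots,\zeta_k\in[0,c]$ be adapted to a filtration $(\mathcal F_l)$, and let $S=\sum_l(\zeta_l-\E\{\zeta_l\mid\mathcal F_{l-1}\})$. For $v\ge0$, each of the events $S\ge v$ and $S\le-v$ has probability at most $\exp(-v^2/(2kc^2))$.
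\end{proposition}

We compare two counts $u,v\ge0$ by
\[
\Psi(u,v)=|u^{1/3}-v^{1/3}|^3 .
\]
This function is homogeneous of degree one, its cube root is a metric, and
\begin{equation}
\label{eq:psi}
\Psi(u,v)\le|u-v|,\qquad
\Psi\Big(u,\frac{u+v}2\Big)\ge\frac{\Psi(u,v)}{216},\qquad
\Psi\Big(\sum_l u_l,\sum_l v_l\Big)\le\sum_l\Psi(u_l,v_l).
\end{equation}
The first two inequalities hold because $|u-v|/|u^{1/3}-v^{1/3}|$ lies between $\max(u,v)^{2/3}$ and $3\max(u,v)^{2/3}$. The third is the triangle inequality in $\ell^3$.

\section{The Traffic Signal Control Problem}
\label{sec:prob}

The network has $N$ lanes and $L$ junctions $\J_1,\dots,\J_L$, and it is empty at time $0$. Each lane is a FIFO queue of unlimited capacity that is discharged by one junction. Two junctions are adjacent if vehicles can pass directly from one to the other. We assume that this graph is connected, since components can be treated separately.

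As in \cite{W12}, junction $\J_i$ has finitely many phases $p$ and traffic states $z$, and it observes its state $z_i(t)$ at the start of slot $t$. The nonnegative integer vector $\xi_i(p,z)$ gives the number of vehicles that each of its lanes can discharge in one slot. The junction may end the green of a lane early and so discharge fewer. A discharged vehicle is in its next lane, or has left the network, at the start of the next slot. Vehicles that join a lane in the same slot are ordered arbitrarily.

Vehicles arrive from outside in \emph{entry lanes}, which receive no other traffic. A \emph{route} $r$ is a sequence of lanes that begins with an entry lane. Let $\V_a$ be the set of pairs $(r,h)$ such that $a$ is the $h$th lane of $r$. For an interval $I$ of slots, the \emph{load} $\ell(I)$ is the vector whose $a$th entry counts the visits to lane $a$ on the routes of the vehicles that arrive during $I$.

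The capacity of $\J_i$ is described by a compact convex set $\Gamma_i$ of nonnegative rate vectors. It is closed under decreasing coordinates and contains $\kappa$ times each unit vector, for some $\kappa>0$. Put $\eta_i(y)=\max_{g\in\Gamma_i}y\cdot g$, and for $q\ge0$ let
\[
\|q\|=\min\{c\ge0: q\in c\,(\Gamma_1\times\dots\times\Gamma_L)\}.
\]
This is the time needed to serve $q$ at the rates in the sets $\Gamma_i$. It is monotone and subadditive, and $\|q\|\le|q|_1/\kappa$. A vector on the lanes of one junction is extended by zeros.

We assume the following for some integer $w\ge1$ and some $0<\epsilon\le1/2$.
\begin{itemize}
\item[(A1)] At most $A_{\max}$ vehicles arrive per slot. Each fixes a route of at most $d$ lanes when it arrives.
\item[(A2)] For all $i$, $t$ and $y\ge0$, \ $\E\big\{\sum_{s=t}^{t+w-1}\max_p y\cdot\xi_i(p,z_i(s))\bigm|\Hist(t)\big\}\ge w\,\eta_i(y)$.
\item[(A3)] For all $t$, \ $\E\big\{\|\ell([t,t+w))\|\bigm|\Hist(t)\big\}\le(1-\epsilon)w$.
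\end{itemize}
Assumption (A2) says that the rates in $\Gamma_i$ are available on average in each window. Assumption (A3) constrains only the total load on the lanes. Arrival rates and turning ratios need not exist, and arriving drivers may react to the entire past. Both assumptions extend to finite stopping times $t$, by conditioning on the value of $t$.

\medskip
\noindent\textbf{Traffic Signal Control Problem:} Keep the expected queue length as small as possible under (A1)--(A3). The controller knows $d$ and $L$. It does not know $\epsilon$, $w$, the sets $\Gamma_i$, or the lanes that any vehicle will visit in the future.
\medskip

Below, $C$ denotes a positive constant that may change from line to line. It depends only on the network, $\kappa$, $A_{\max}$ and $d$, and never on $\epsilon$ or $w$.

\section{Delay-Band Traffic Signal Controller}
\label{sec:contr}

The controller has three layers. The first groups vehicles into batches, the second decides when each vehicle is released from each lane, and the third selects the phases.

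\paragraph{Epochs.}
Epoch $0$ consists of two all-red slots. Every later epoch takes all vehicles that arrived in the previous epoch, called its \emph{batch}, to the ends of their routes. Newer arrivals wait behind them in the entry lanes. If the previous epoch had $x$ slots, numbered $0,\dots,x-1$, we set
\[
m=\lceil\tfrac14\log_2x\rceil,\qquad \tau=2^m,\qquad T=2^j,
\]
where $j$ is drawn uniformly from $\{2m,\dots,3m-1\}$, independently of the past. Note that $x\le2^{4m}<16x$. The $x$ slots are cut into \emph{ticks} of $\tau$ slots, the last of which may be shorter.

The epoch replays the batch on a virtual clock, one unit of which represents $T$ slots of arrivals. A vehicle that arrived in slot $s$ is regarded as joining its entry lane at the \emph{entry time} $(\lfloor s/\tau\rfloor+1)\tau/T$. It joins each later lane at the virtual time of its release from the preceding one.

\paragraph{Release rule.}
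Let $F_r(t)$ be the number of vehicles of the batch with route $r$ and entry time at most $t$. For $k\in\mathbb Z$ put
\[
n_r(k)=F_r(k+1)-F_r(k),\qquad o_a(k)=\sum_{(r,h)\in\V_a}(3d-2h)\,n_r(k).
\]
Each lane keeps an \emph{offset} $b_a$, with $b_a(k)=0$ for $k\le0$, and a \emph{target} $G_a$:
\begin{align}
b_a(k+1)&=b_a(k)+\tfrac12\big(o_a(k)^{1/3}-b_a(k)^{1/3}\big)^3,\label{eq:offset}\\
G_a(t)&=\sum_{(r,h)\in\V_a}F_r(t-3d)+b_a(\lfloor t\rfloor-3d).\label{eq:target}
\end{align}
By \eqref{eq:psi}, the offset moves at most halfway towards $o_a(k)$, so it stays nonnegative. Number the visits to lane $a$ in this epoch $1,2,\dots$ in the physical order of joining, and call these numbers \emph{ranks}.

\begin{center}
\fbox{\parbox{0.88\textwidth}{A vehicle that joins lane $a$ at virtual time $s$ is released at the first virtual time $t\in[s+1,s+3]$ at which $G_a(t)$ is at least its rank. If there is no such time, it is released at $s+3$.}}
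\end{center}

The \emph{delay} of this visit is $t-s$. We call the release \emph{forced} if the delay is exactly $1$ or $3$.

Release times are nondecreasing in the rank, so the rule respects FIFO. They are multiples of $\tau/T$ and do not exceed $2^{4m}/T+3d$. The value $G_a(t)$ involves only vehicles with entry time at most $t-3d$, and these have joined all the lanes of their routes by time $t-3$. The junction can therefore compute $G_a(t)$ from the entry times and hop numbers $h$ of the vehicles that it has already received. These two numbers are handed over with each vehicle by the upstream junction.

The first term of \eqref{eq:target} makes all lanes serve the load of the same tick at the same time, which is efficient by (A3). The offset centers the delays in the band $[1,3]$. Indeed, for constant rates and $b_a=o_a$, the target is $\sum_{(r,h)\in\V_a}F_r(t-2h)$, which corresponds to a delay of $2$ in every lane.

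\paragraph{Phase selection.}
The epoch has one \emph{step} for each positive multiple $t$ of $\tau/T$ up to $2^{4m}/T+3d$. The \emph{quota} $q_a(t)$ is the number of vehicles released from lane $a$ at virtual time $t$. These vehicles are at the head of the lane when the step begins.

Consider a junction with quota vector $q\ne0$. Let $s$ be the sum of the vectors $\xi_i$ that it has activated so far in the step. In each slot it computes
\begin{equation}
\label{eq:weights}
V=|q|_1^{4/3},\qquad
\theta=\max\{\theta'\in[0,1]:q\cdot(\theta'q-s)^+\le V\},\qquad
y=(\theta q-s)^+ .
\end{equation}
It then activates a phase that maximizes $y\cdot\xi_i(p,z)$ for the current state $z$, and turns each lane red once its quota is met. This is the phase selection of \cite{W12} with different weights.

The junctions synchronize by \emph{polls}. In a poll, each junction starts with one bit and, for $L$ slots, sends its neighbors the logical OR of the bits it has seen. All junctions then know the OR of all the bits. At the start of an epoch, $\J_1$ draws $j$ and announces it in $m$ polls. During a step, consecutive polls ask whether any quota is unmet, and the first negative answer ends the step. This adds at most $2L$ slots per step.

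\medskip
The basic property of \eqref{eq:weights} is that it meets a quota in about the time $\|q\|$, without knowledge of $\Gamma_i$.

\begin{lemma}
\label{lem:clear}
Under (A2), let $Y$ be the number of slots that a junction needs to meet its quota $q$. Conditionally on the history at the start of the step,
$\big\|(Y-\|q\|)^+\big\|_{L^3}\le Cw^2|q|_1^{2/3}$.
\end{lemma}

\begin{proof}
Assume $q\ne0$. Then $y\ne0$ until the quota is met, and $q\cdot y=V$ whenever $\theta<1$. For the analysis, let the rule continue after the quota is met, with $y=0$. The number $\theta$ attains the maximum in
\[
\Phi(s)=\max_{0\le\theta'\le1}\big(V\theta'-\tfrac12|(\theta'q-s)^+|_2^2\big)\in[0,V].
\]
The function $\Phi$ is nondecreasing. Keeping $\theta$ fixed shows that $\Phi(s+\xi)\ge\Phi(s)+y\cdot\xi-\frac12|\xi|_2^2$ for $\xi\ge0$.

Let $(\theta,y)$ and $(\tilde\theta,\tilde y)$ correspond to $s$ and $\tilde s$. If $\theta<\tilde\theta$, then $q\cdot y=V\ge q\cdot\tilde y$. Hence $(\theta-\tilde\theta)\,q\cdot(y-\tilde y)\le0$ in all cases. The positive part satisfies
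\[
|y-\tilde y|_2^2\le(y-\tilde y)\cdot\big((\theta-\tilde\theta)q-(s-\tilde s)\big),
\]
so $|y-\tilde y|_2\le|s-\tilde s|_2$.

Cut time into blocks of $w$ slots from the start of the step. For a block that begins with weights $y\ne0$, let $\zeta=\sum_t\max_py\cdot\xi_i(p,z_i(t))/\eta_i(y)$, where $t$ runs over the block. For later blocks let $\zeta=w$. Then $0\le\zeta\le Cw$, and the conditional mean of $\zeta$ is at least $w$ by (A2).

If a block begins with $y\ne0$ and has $\zeta>0$, it discharges a vehicle. Otherwise $y$, which depends only on $\min(s,q)$, would stay fixed, and in some slot the chosen phase would serve a lane with $y_a>0$.

The weights change by at most $Cw$ within a block. So a block that begins with $\theta<1$ increases $\Phi$ by at least
\[
\eta_i(y)\zeta-Cw^2\ge V\zeta/\|q\|-Cw^2 .
\]
At most $|q|_1$ of these blocks have $\zeta>0$. Once $\theta=1$, the vector $y$ is the remaining quota and $|y|_2^2\le q\cdot y\le V$, so at most $\sqrt{NV}$ vehicles remain. The sum of $\zeta$ over all blocks that begin with $y\ne0$ is therefore at most
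\[
\frac{\|q\|}{V}\big(V+Cw^2|q|_1\big)+Cw\sqrt{NV}\le Z:=\|q\|+Cw^2|q|_1^{2/3}.
\]
Proposition~\ref{prop:azuma} gives $\Pr\{Y>kw\}\le\exp(-(kw-Z)^2/(Ckw^2))$ for $kw\ge Z$. Integrating this tail yields $\|(Y-Z)^+\|_{L^3}\le C(w+\sqrt{wZ})$, which implies the claim.
\end{proof}

\section{Controller Performance Evaluation}
\label{sec:eval}

The quotas exceed the loads of the ticks only through forced releases and changes of the offsets. We bound both in terms of the local \emph{roughness} of the batch,
\begin{equation}
\label{eq:rho}
\rho(k)=\sum_r\Big(\Psi\big(n_r(k),n_r(k+1)\big)+\frac{\Delta_r(k)^3}{n_r(k)^2}\Big)+\sum_a\Psi\big(o_a(k),b_a(k)\big).
\end{equation}
Here $\Delta_r(k)=\sup_{0\le t\le1}|F_r(k+t)-F_r(k)-t\,n_r(k)|\le n_r(k)$, and $0/0=0$. The roughness depends only on the batch and on $T$.

We first consider a fluid version of the release rule with constant demand, and show that its only solution on the whole time axis has all delays equal to $2$. The first half of the proof adapts Bramson's entropy method for FIFO fluid networks \cite{Br96}.

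\begin{lemma}
\label{lem:rigid}
Take a set of routes with rates $\lambda_r>0$, and restrict the lanes and the sets $\V_a$ to these routes. Let $D_{r,h}:\mathbb R\to\mathbb R$ be nondecreasing Lipschitz functions with $D_{r,0}(t)=\lambda_rt$. With sums over $(r,h)\in\V_a$, put
\[
\lambda_a=\sum\lambda_r,\qquad \bar G_a(t)=\sum\lambda_r(t-2h),\qquad U_a=\sum D_{r,h-1}.
\]
Suppose that each lane has a map $R_a$, equal either to $s\mapsto s+2$ or to
\begin{equation}
\label{eq:R}
s\mapsto\med\{s+1,\ \bar G_a^{-1}(U_a(s)),\ s+3\},
\end{equation}
such that $D_{r,h}(R_a(s))=D_{r,h-1}(s)$ for all $s$ and all $(r,h)\in\V_a$. Then $R_a(s)=s+2$ for all $a$ and $s$.
\end{lemma}

\begin{proof}
Let $\Theta_{r,0}$ be the identity and $\Theta_{r,h}=R_a\circ\Theta_{r,h-1}$ for $(r,h)\in\V_a$. Write $\Theta_r$ for the last of these maps on route $r$. They are nondecreasing and Lipschitz, and they move points by at most $3d$. Since $D_{r,h}(\Theta_{r,h}(t))=\lambda_rt$, they are bi-Lipschitz bijections, and so are the maps $R_a$. The chain rule and changes of variables therefore apply, and $R_a'$ is bounded above and away from zero.

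Almost everywhere, $R_a'$ equals $1$ or $U_a'/\lambda_a$. In both cases $U_a'\log R_a'=\lambda_aR_a'\log R_a'$. Let $\omega_n$ be the integral of $\sum_a|R_a'-1|$ over the points within distance $3d$ of $-n$ or $n$. Expand $\log\Theta_r'$ by the chain rule and substitute $s=\Theta_{r,h-1}(t)$ in its $h$th term, so that $\lambda_r\,dt=D_{r,h-1}'(s)\,ds$. This gives
\[
\sum_r\lambda_r\int_{-n}^n\log\Theta_r'=\sum_a\int_{-n}^nU_a'\log R_a'+O(\omega_n)=\sum_a\lambda_a\int_{-n}^nR_a'\log R_a'+O(\omega_n).
\]
Next, $\Theta_r(t)-t$ is the sum of the delays $R_a(s)-s$ along the route, each evaluated within distance $3d$ of $t$. Taking $t=\pm n$, we get
\[
\sum_r\lambda_r\int_{-n}^n(\Theta_r'-1)=\sum_a\lambda_a\int_{-n}^n(R_a'-1)+O(\omega_n).
\]
Subtracting and using $\log v\le v-1$, we obtain
\begin{equation}
\label{eq:entropy}
\sum_a\lambda_a\int_{-n}^n\big(R_a'\log R_a'-R_a'+1\big)\le O(\omega_n).
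\end{equation}
The integrand is at least a positive multiple of $(R_a'-1)^2$. Since $\omega_n$ is bounded, $R_a'-1\in L^2(\mathbb R)$. It follows that $\omega_n\to0$, and \eqref{eq:entropy} now gives $R_a'=1$ almost everywhere.

Thus $R_a(s)=s+2+c_a$ for constants $c_a$. Let $c_{r,h}$ be the sum of these constants over the first $h$ lanes of $r$, and let $c_r$ be their sum over the whole route. Then $D_{r,h}(t)=\lambda_r(t-2h-c_{r,h})$. For a lane that satisfies \eqref{eq:R},
\[
c_a=\med\Big\{-1,\ -\lambda_a^{-1}\sum_{(r,h)\in\V_a}\lambda_rc_{r,h-1},\ 1\Big\}.
\]
Hence $c_a\sum_{(r,h)\in\V_a}\lambda_rc_{r,h}\le0$. This also holds for the other lanes, where $c_a=0$. Summing over the lanes yields
\[
0\ge\sum_r\lambda_r\sum_h(c_{r,h}-c_{r,h-1})c_{r,h}=\tfrac12\sum_r\lambda_rc_r^2+\tfrac12\sum_a\lambda_ac_a^2 ,
\]
so every $c_a$ is zero.
\end{proof}

The next lemma transfers this to actual batches. It must hold uniformly even when the routes carry flows of very different sizes, so the proof treats the lanes in decreasing order of flow.

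\begin{lemma}
\label{lem:forced}
There is a constant $K$, depending only on the network and $d$, with the following property. For every batch, every $T$, every ordering of simultaneous joins and every integer $k$, the number of forced releases from any lane during $(k,k+1]$ is at most $K\sum_{|l-k|\le K}(1+\rho(l))$.
\end{lemma}

\begin{proof}
Suppose not, and take a counterexample for each integer $K$. Along a subsequence the lane is a fixed lane $a^*$. Let $\mu$ be its number of forced releases during $(k,k+1]$. Let $D_{r,h}(t)$ count the vehicles of route $r$ released from their $h$th lane by time $t$, with $D_{r,0}=F_r$. Since delays lie in $[1,3]$,
\begin{equation}
\label{eq:sandwich}
F_r(t-3d)\le D_{r,h}(t)\le F_r(t).
\end{equation}
Shift time so that $k=0$. Subtract $F_r(0)$ from all cumulative counts of route $r$, and subtract $\sum_{(r,h)\in\V_a}F_r(0)$ from the ranks and the target of lane $a$. All limits below are for $K\to\infty$, and all $o(\cdot)$ terms are uniform on bounded time intervals.

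We have $\mu\to\infty$ and $\rho(l)=o(\mu)$ for each fixed $l$. Put $\lambda_r=n_r(0)$ and $\lambda_a=\sum_{(r,h)\in\V_a}\lambda_r$. The three kinds of terms in \eqref{eq:rho} give, in turn,
\[
n_r(l)=\lambda_r+o(\lambda_r+\mu),\qquad \Delta_r(l)=o(\lambda_r+\mu),\qquad b_a(l)=o_a(l)+o(\lambda_a+\mu).
\]
Consequently,
\begin{equation}
\label{eq:linear}
F_r(t)=\lambda_rt+o(\lambda_r+\mu),\qquad
G_a(t)=\sum_{(r,h)\in\V_a}\lambda_r(t-2h)+o(\lambda_a+\mu).
\end{equation}
By \eqref{eq:sandwich}, $\mu\le(3d+1)\lambda_{a^*}+o(\lambda_{a^*}+\mu)$, so $\mu=O(\lambda_{a^*})$.

Call a lane \emph{settled} if, along the current subsequence, all vehicles that join it in any bounded interval have delay $2+o(1)$. Let $\mathcal S$ be a set of settled lanes with $a^*\notin\mathcal S$, initially empty. We show that one more lane is settled along a further subsequence. After at most $N$ repetitions $a^*$ is settled, which contradicts $\mu\ge1$.

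Let $\Lambda=\max_{a\notin\mathcal S}\lambda_a$, so that $\mu=O(\Lambda)$ and $\Lambda\to\infty$. Consider only the routes that visit a lane outside $\mathcal S$. They have $\lambda_r\le\Lambda$, and we may assume that $\lambda_r/\Lambda\to\bar\lambda_r$. The set $\mathcal R$ of those with $\bar\lambda_r>0$ is nonempty. The remaining ones have $D_{r,h}=o(\Lambda)$ by \eqref{eq:sandwich} and \eqref{eq:linear}.

We claim that there are constants $C_h$ such that, for $r\in\mathcal R$ and all $t<t'$,
\begin{equation}
\label{eq:lip}
\limsup\ \big(D_{r,h}(t')-D_{r,h}(t)\big)/\Lambda\le C_h(t'-t).
\end{equation}
For $h=0$ this follows from \eqref{eq:linear}. Let $(r,h)\in\V_a$. If $a\in\mathcal S$, the bound passes from $h-1$ to $h$ because the delays are $2+o(1)$. If $a\notin\mathcal S$, the forced releases counted in \eqref{eq:lip} are bounded by the increments of $D_{r,h-1}$ on $(t-1,t'-1]$ and $(t-3,t'-3]$. Every other release in $(t,t']$ has a rank between the infimum and the supremum of $G_a$ on $[t,t']$. By \eqref{eq:linear}, there are at most $\Lambda(t'-t)+o(\Lambda)$ such ranks. This proves \eqref{eq:lip} by induction.

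By Helly's selection theorem, we may assume that $D_{r,h}/\Lambda\to\bar D_{r,h}$ pointwise for $r\in\mathcal R$. The limits are Lipschitz by \eqref{eq:lip}, and monotonicity makes the convergence locally uniform. Define $\bar G_a$ and $U_a$ from $\bar\lambda_r$ and $\bar D_{r,h}$ as in Lemma~\ref{lem:rigid}.

Let $a\notin\mathcal S$ be visited by a route of $\mathcal R$. A vehicle of any route that joins $a$ at time $s$ has rank $\Lambda U_a(s)+o(\Lambda)$, whatever the order of simultaneous joins, because $U_a$ is continuous. Also $G_a/\Lambda\to\bar G_a$, which is affine with positive slope. The vehicle is therefore released at time $R_a(s)+o(1)$, with $R_a$ given by \eqref{eq:R}. For $a\in\mathcal S$ the same holds with $R_a(s)=s+2$.

In both cases, vehicles that join by time $s$ leave by $R_a(s)+o(1)$, and later ones leave no earlier than $R_a(s)-o(1)$. By continuity, $\bar D_{r,h}(R_a(s))=\bar D_{r,h-1}(s)$. Lemma~\ref{lem:rigid} now shows that every lane visited by $\mathcal R$ is settled. At least one of them lies outside $\mathcal S$.
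\end{proof}

We now bound the total roughness $\Omega=\sum_{k\in\mathbb Z}\rho(k)$. The proof uses thresholding of dyadic differences, a standard tool of nonlinear approximation \cite{DV98}. The update \eqref{eq:offset} and its analysis follow the memoryless method of \cite{Ba15} for online optimization with switching costs.

\begin{lemma}
\label{lem:scale}
For every batch of $x\ge2$ slots that satisfies (A1), we have $\Omega\le Cx$ for every $j$, and the average of $\Omega$ over $j$ is at most $Cx/\log x$.
\end{lemma}

\begin{proof}
Fix a route and omit its index. For real $t\in[0,2^{4m})$, let $f(t)$ be the number of its vehicles in the batch that arrived in slot $\lfloor t\rfloor$. For $l\le4m$, let $f_l$ be the average of $f$ over dyadic intervals of length $2^l$, so that $f_l=f$ for $l\le0$. Put $u_l=f_l^{1/3}$, and for $l<4m$ put $g_l=u_l-u_{l+1}$ and $e_l=\int g_l^2$. For $u\ge0$ and $v>0$,
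\[
v^2-u^2+\frac{2(u^3-v^3)}{3v}=\frac{(u-v)^2(2u+v)}{3v}\ge\frac{(u-v)^2}3 .
\]
Take $u=u_l$ and $v=u_{l+1}$. The fraction on the left integrates to zero on each dyadic interval of length $2^{l+1}$, and intervals with $v=0$ contribute nothing. Thus $e_l\le3\int(u_{l+1}^2-u_l^2)$, and
\begin{equation}
\label{eq:energy}
\sum_le_l\le Cx .
\end{equation}
Let $B_j=2^{3m}+\sum_l2^{-|l-j|/4}e_l$. By \eqref{eq:energy}, $B_j\le Cx$, and the average of $B_j$ over the $m$ values of $j$ is at most $Cx/m$. It suffices to bound each part of $\Omega$ by $C$ times the sum of $B_j$ over the routes.

\emph{Changes of $n(k)$.}
Since $u_j=u_{4m}+\sum_{l\ge j}g_l$, we approximate $u_j$ by
\[
u_{4m}+\sum_{l\ge j}g_l\,1_{[|g_l|>2^{-(l-j)/2}]} .
\]
Let $v$ be this function, truncated to $[0,A_{\max}^{1/3}]$ and extended by zero. It is constant on each interval $I_k=[kT,(k+1)T)$. Let $n^*(k)$ be the value of $Tv^3$ there. The $l$th retained term has total variation at most $2^{1-l}2^{(l-j)/2}e_l$. The cube of the $L^3$ norm of the $l$th discarded term is at most $2^{-(l-j)/2}e_l$. With the inequalities of Minkowski and H\"older, we get
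\begin{equation}
\label{eq:comparator}
\sum_k|n^*(k+1)-n^*(k)|\le CB_j,\qquad
\sum_k\Psi(n(k),n^*(k))=\int|u_j-v|^3\le CB_j .
\end{equation}
The triangle inequality for $\Psi^{1/3}$ and \eqref{eq:psi} then give $\sum_k\Psi(n(k),n(k+1))\le CB_j$.

\emph{Offsets.}
Fix a lane and omit its index. Put $b^*(k)=\sum_{(r,h)\in\V_a}(3d-2h)n_r^*(k)$ and $\psi_k=\Psi(o(k),b(k))$. The update moves $b$ by $\psi_k/2$ towards $o(k)$, and at most halfway. If $b(k+1)$ lies between $b(k)$ and $b^*(k)$, the distance to $b^*(k)$ falls by $\psi_k/2$. Otherwise the midpoint of $b(k)$ and $o(k)$ lies between $b^*(k)$ and $o(k)$, so $\psi_k\le216\,\Psi(o(k),b^*(k))$ by \eqref{eq:psi}. In both cases,
\[
|b(k+1)-b^*(k)|\le|b(k)-b^*(k)|-\tfrac12\psi_k+216\,\Psi(o(k),b^*(k)).
\]
Both $b$ and $b^*$ vanish for $k<0$. Summing over $k$ gives
\[
\tfrac12\sum_k\psi_k\le216\sum_k\Psi(o(k),b^*(k))+\sum_k|b^*(k+1)-b^*(k)| .
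\]
The right side has the required bound by \eqref{eq:comparator} and the subadditivity in \eqref{eq:psi}.

\emph{The terms $\Delta(k)$.}
Let $n=n(k)>0$. Define $\sigma\in[0,1]$ by $\sigma n=\sup_{t\in I_k}|\int_{kT}^t(f-f_j)|$. Rounding entry times to ticks changes the counts by at most $A_{\max}\tau$. Hence $\Delta(k)\le\sigma n+\min(n,A_{\max}\tau)$ and
\[
\Delta(k)^3/n^2\le4\sigma^3n+4A_{\max}\tau .
\]
The last term sums over $k$ to at most $C\tau2^{4m}/T\le C2^{3m}$.

If $\sigma>0$, choose the integer $c\ge2$ with $\sigma/8<2^{-c}\le\sigma/4$, and split $I_k$ into $2^c$ equal cells. An initial segment of $I_k$ consists of whole cells and part of one more, so $\sigma n\le\int_{I_k}|f_{j-c}-f_j|+2^{1-c}n$. Writing $u_j$ for its constant value on $I_k$, we obtain
\[
\frac{\sigma n}2\le2\int_{I_k}(f_j-f_{j-c})^+\le6u_j^2\Big(T\int_{I_k}(u_j-u_{j-c})^2\Big)^{1/2}.
\]
Since $n=Tu_j^3$, this gives
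\[
\sigma^3n=\sigma u_j\cdot\sigma^2u_j^2T\le C2^{-c}\int_{I_k}(u_j-u_{j-c})^2 .
\]
The sum over $k$ is at most $C\sum_{c\ge2}2^{-c}c\sum_{l=j-c}^{j-1}e_l\le CB_j$.
\end{proof}

We can now prove the main result. Let $W(t)$ be the number of slots from $t$ until all vehicles that arrived in or before slot $t$ have left the network. It bounds the travel time, including the wait at entry, of every vehicle that arrives in slot $t$.

\begin{theorem}
\label{thm:main}
There is a constant $C$, depending only on the network, $\kappa$, $A_{\max}$ and $d$, such that under (A1)--(A3) the delay-band controller satisfies
\[
\sup_t\E Q(t)\le w^{80}e^{C/\epsilon}\qquad\text{and}\qquad\sup_t\E W(t)\le w^{80}e^{C/\epsilon}.
\]
\end{theorem}

\begin{proof}
\emph{Length of one epoch.}
Condition on the history at the start of an epoch whose batch spans $x$ slots, and let $X$ be the length of the epoch. The unforced releases from lane $a$ at virtual time $t$ have ranks in $(G_a(t-),G_a(t)]$. The first term of \eqref{eq:target} jumps by $\ell_a(I)$, where $I$ is the tick with entry time $t-3d$, if there is one. This tick is the same for all lanes. The second term jumps only at integer times, by at most $\rho(t-3d-1)$. Adding the forced releases, which are bounded by Lemma~\ref{lem:forced}, we get
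\begin{equation}
\label{eq:quota}
\sum_t\|q(t)\|\le\sum_{\text{ticks }I}\|\ell(I)\|+C\Omega+Cx^{3/4}.
\end{equation}

Let $Y_{i,t}$ be the time that $\J_i$ needs in step $t$, and put $\chi_t=\sum_i(Y_{i,t}-\|q(t)\|)^+$. There are at most $Cx^{3/4}$ steps, so
\[
X\le\sum_t\|q(t)\|+\sum_t\chi_t+Cx^{3/4}.
\]
By Lemma~\ref{lem:clear}, the $L^3$ norm of $\chi_t$ given the start of step $t$ is at most $c_t=Cw^2|q(t)|_1^{2/3}$. Since $\sum_t|q(t)|_1\le dA_{\max}x$, H\"older's inequality gives $\sum_tc_t\le c:=Cw^2x^{11/12}$ on every sample path. Omitting the steps with zero quota and applying H\"older's inequality again,
\[
\E\Big(\sum_t\chi_t\Big)^3\le c^2\,\E\sum_t\chi_t^3/c_t^2\le c^2\,\E\sum_tc_t\le c^3 .
\]
In particular, for every batch,
\begin{equation}
\label{eq:crude}
\|X\|_{L^3}\le Cw^2x .
\end{equation}

Call a period of $x$ slots \emph{regular} if its ticks satisfy $\sum_I\|\ell(I)\|\le(1-\epsilon)x+C_1wx^{3/4}$, with $C_1$ fixed below. By Lemma~\ref{lem:scale},
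\[
\E\big((1-\epsilon)x+C\Omega\big)^3\le(1-\epsilon)^3x^3+Cx^2\,\E\Omega\le(1-\epsilon)^3x^3\Big(1+\frac C{\log x}\Big).
\]
Together with \eqref{eq:quota}, this shows that a regular batch has
\begin{equation}
\label{eq:drift}
\|X\|_{L^3}\le\Big(1-\epsilon+\frac C{\log x}+Cw^2x^{-1/12}\Big)x .
\end{equation}

\emph{Irregular periods.}
Fix $x$ and consider the $x$ slots that follow the start of an epoch. Cut each tick into windows of $w$ slots and a remainder. The remainders contribute at most $Cwx^{3/4}$ to $\sum_I\|\ell(I)\|$. There are at most $x/w$ windows. Each contributes at most $Cw$, with conditional mean at most $(1-\epsilon)w$. For a suitable constant $C_1$, Proposition~\ref{prop:azuma} shows that the period is irregular with conditional probability at most $e^{-\sqrt x/C}$.

\emph{Return to short epochs.}
Let $x_0=w^{24}e^{C_2/\epsilon}$. For a sufficiently large constant $C_2$, the factor in \eqref{eq:drift} is at most $1-\epsilon/2$ for all $x>x_0$, and
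\[
\sum_{x>x_0}(Cw^2x)^3e^{-\sqrt x/C}\le\epsilon/4 .
\]
Call an epoch \emph{short} if its length is at most $x_0$. Epoch $0$ is short.

Condition on the history at a time $s$ at which a short epoch ends. Let $X_1,X_2,\dots$ be the lengths of the following epochs up to and including the next short one, and set the later terms to zero. By \eqref{eq:crude}, $\|X_1\|_{L^3}\le Cw^2x_0$. The event $X_n>0$ is determined when the $n$th of these epochs starts. Using \eqref{eq:drift} when that epoch is regular and \eqref{eq:crude} when it is not, we find
\[
\E X_{n+1}^3\le(1-\tfrac\epsilon2)\E X_n^3+\tfrac\epsilon4\Pr\{X_n>0\}\le(1-\tfrac\epsilon4)\E X_n^3 .
\]
Hence the length $S_s=\sum_nX_n$ of this excursion satisfies $\|S_s\|_{L^3}\le B:=Cw^2x_0/\epsilon$. Set $S_s=0$ if no short epoch ends at $s$.

Every slot $t\ge2$ lies in exactly one excursion. Its length $S$ satisfies
\[
\E S\le\sum_{s\le t}\E\big\{S_s1_{[S_s\ge t-s+1]}\big\}\le\sum_{s\le t}\frac{B^3}{(t-s+1)^2}\le2B^3 .
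\]
The vehicles present at time $t$ arrived in the current epoch or the previous one, and the previous one is short or belongs to the same excursion. So $Q(t)\le A_{\max}(x_0+S)$. All vehicles that arrive by slot $t$ leave by the end of the next epoch, so $\E W(t)\le Cw^2\,\E S$ by \eqref{eq:crude}. The same bounds hold for $t<2$ with $S=2$. Since $w^2B^3\le w^{80}e^{C/\epsilon}$, the theorem follows.
\end{proof}

We made no attempt to reduce the power of $w$. Finally, we recover the maximum throughput property for the admissible arrival processes of \cite{W12}. The only consequence of admissibility with rate $\lambda$ that we need is this: for each $\delta>0$ there is a window length over which the conditional expected number of arrivals per slot is always at most $\lambda+\delta$.

\begin{corollary}
\label{cor:stat}
Assume (A1), and let the arrivals on each route $r$ be admissible with rate $\lambda_r$. Let the joint traffic state be a finite irreducible Markov chain with respect to the history, with stationary marginals $\pi_i$. Let $\bar\Gamma_i$ be the set of nonnegative vectors dominated by a point of $\sum_z\pi_i(z)\,\mathrm{Conv}_p\{\xi_i(p,z)\}$. Suppose that the vector of lane loads $\lambda_a=\sum_{(r,h)\in\V_a}\lambda_r$ remains in $\prod_i\bar\Gamma_i$ after a strictly positive vector is added. Then the delay-band controller stabilizes the network.
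\end{corollary}

\begin{proof}
The load vector lies in $(1-4\epsilon)\prod_i\bar\Gamma_i$ for some $\epsilon>0$. Take $\Gamma_i=(1-\epsilon)\bar\Gamma_i$. For large $w$, the conditional expected number of visits to each state $z$ in a window is at least $(1-\epsilon)w\pi_i(z)$, which gives (A2). By admissibility and Proposition~\ref{prop:azuma}, the expected excess of the arrivals on route $r$ in a window over $(\lambda_r+\delta)w$ is $O(\sqrt w)$ for fixed $\delta$. The left side of (A3) is thus at most $(1-3\epsilon+C\delta)w+O(\sqrt w)$. Choose $\delta$ small and then $w$ large, and apply Theorem~\ref{thm:main}.
\end{proof}

The long-run service rates of any controller lie in $\prod_i\bar\Gamma_i$, so this region cannot be enlarged except on its boundary.

\section{A Worst-Case Network}
\label{sec:lower}

Consider an entry lane $0$ and three other lanes $1,2,3$. Each has its own signal and can discharge one vehicle per slot, so $\Gamma_i=[0,1]$. The routes are
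\[
\alpha=(0,3,2,1),\qquad\beta=(0,1,2,3),\qquad\gamma=(0,2,1,3).
\]
Let $\epsilon=1/w$, and let one vehicle arrive in every slot except every $w$th. Each vehicle visits each lane once, so (A1)--(A3) hold for every assignment of routes.

A \emph{miss} is a pair of a lane and a slot in which that lane discharges nothing. Let $M(t)$ count the misses before time $t$. By that time each lane has discharged at least $(1-\epsilon)t-1-Q(t)$ vehicles, so
\begin{equation}
\label{eq:miss}
M(t)\le4(\epsilon t+1+Q(t)).
\end{equation}
For $a=1,2,3$, let $Q_a$ be the queue in lane $a$, and let $P_a$ be the number of vehicles that have left lane $0$ but have not left lane $a$. Put $n(t)=\max_aP_a(t)\le Q(t)$. Each $P_a$, and also $P_3-P_1$, is the difference of the departure counts of two lanes. These quantities, and $n(t)$, therefore change over any interval by at most the number of misses in it.

A \emph{pattern of size $m$} consists of $m$ vehicles with route $\alpha$, then $m$ with route $\beta$, then $m$ with route $\gamma$.

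\begin{lemma}
\label{lem:pattern}
Suppose that the next vehicles to leave lane $0$ from time $t$ on form a pattern of size $m\ge4(n(t)+1)$. Under any control, the next $3m$ slots contain at least $(n(t)+1)/10$ misses.
\end{lemma}

\begin{proof}
Take $t=0$ and $n=n(0)$. Suppose that the number of misses is $\nu\le n/10$. Throughout these slots $Q_a\le P_a\le n+\nu$. So a vehicle spends at most $n+2\nu$ slots in each of the lanes $1,2,3$, and at most $3.6n$ slots in all three.

At time $m$ these lanes contain only $\alpha$-vehicles, so $P_3\le P_1$. Let $s\in[2m,2m+\nu]$ be the first time at which $2m$ vehicles have left lane $0$. The last $\alpha$-vehicle has left the network by time $m+\nu+3.6n\le2m$, so at time $s$ the three lanes contain only $\beta$-vehicles. Therefore
\[
Q_2(s)+Q_3(s)=P_3(s)-P_1(s)\le\nu .
\]
If $\nu=0$, then lane $2$ is empty and misses slot $s$, a contradiction. Thus $\nu\ge1$. Moreover, $Q_1(s)+Q_2(s)+Q_3(s)=n(s)\ge n-\nu$, so $Q_1(s)\ge k:=n-2\nu$.

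Consider the $k$ slots from $s$ on, which end before time $3m$. By FIFO, lane $1$ discharges only $\beta$-vehicles in these slots. So lane $3$ receives only the $\beta$-vehicles that leave lane $2$. Lane $2$ receives at most one $\beta$-vehicle per slot, and it receives a $\gamma$-vehicle in all but at most $\nu$ slots. In any initial segment of its order, the $\beta$-vehicles thus outnumber the $\gamma$-vehicles by at most $Q_2(s)+\nu+1$. Lane $2$ discharges at most $k$ vehicles, while lane $3$ discharges at least $k-\nu$. Hence
\[
k-\nu\le Q_3(s)+\tfrac12\big(k+Q_2(s)+\nu+1\big)\le\tfrac12(k+3\nu+1).
\]
This gives $n\le7\nu+1\le8\nu$, which contradicts $n\ge10\nu$.
\end{proof}

\begin{theorem}
\label{thm:lower}
On this network, with $\epsilon=1/w$, the following hold.
\begin{itemize}
\item[(a)] Let $J=\lfloor1/(16000\epsilon)\rfloor\ge1$. There is a periodic sequence of routes for which every controller has $\bar Q\ge(2^J-1)/4$. The controller may be centralized, randomized and informed of the whole sequence.
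\item[(b)] Let $\epsilon\le1/500$. For every deterministic controller that does not see the route of a vehicle before it leaves lane $0$, there is a sequence of routes with $\limsup_tQ(t)/t>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\mathsf P_j$ be the pattern of size $16\cdot2^j$. Let the word $\mathsf B_0$ consist of $\mathsf P_0$ followed by $48J$ \emph{filler} vehicles with route $\beta$, and let $\mathsf B_j=\mathsf P_j\mathsf B_{j-1}\mathsf B_{j-1}$. The word $\mathsf B_j$ has $48J2^j$ fillers and $48(j+1)2^j$ other vehicles. The route sequence repeats $\mathsf B_{J-1}$, so half of each period consists of fillers. For each $j<J$, every filler lies in a copy of $\mathsf B_j$, and every such copy is immediately followed by a pattern $\mathsf P_l$ with $l\ge j$.

Call slot $t$ \emph{light} if a filler leaves lane $0$ in it and $n(t)+1<2^J$. For such a slot, choose $j$ with $2^j\le n(t)+1<2^{j+1}$. Let $t'$ be the time at which the filler's copy of $\mathsf B_j$ has just left lane $0$, and let $t''$ be the corresponding time for the following pattern.

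If $t''$ is finite, then $[t,t'')$ contains at least $2^j/20$ misses. This is clear if $[t,t')$ contains at least $2^{j-1}$ misses. Otherwise $2^{j-1}<n(t')+1<2^{j+2}$, and Lemma~\ref{lem:pattern} applies at $t'$. On the other hand, $[t,t'')$ contains at most $48J2^j$ light slots.

Cover the light slots greedily by disjoint intervals of this kind. At any time $t$ at most one of them is in progress, so there are at most $960J\,M(t)+48J2^J$ light slots before $t$. At least $(t-M(t))/2-48J2^J$ fillers leave lane $0$ before $t$. A slot in which a filler leaves is either light or has $Q\ge2^J-1$. Hence
\[
\sum_{s<t}Q(s)\ge(2^J-1)\Big(\frac t2-961J\,M(t)-96J2^J\Big).
\]
If $\bar Q<\infty$, then $\E Q(t)$ is bounded along a sequence $t\to\infty$. Taking expectations along this sequence and using \eqref{eq:miss} gives
\[
\bar Q\ge(2^J-1)\big(\tfrac12-3844J\epsilon\big)\ge(2^J-1)/4 .
\]

(b) We build the sequence while simulating the controller. At time $0$, and whenever all vehicles assigned so far have just left lane $0$, append a pattern of size $4(n(t)+1)$. The controller has not seen these routes, so it behaves in the same way on the resulting fixed sequence. If some pattern never finishes leaving lane $0$, then $Q(t)$ grows linearly.

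Otherwise, consider the period during which one pattern leaves lane $0$, and let $\nu$ be its number of misses. By Lemma~\ref{lem:pattern}, its length is at most $12(n(t)+1)+\nu\le121\nu$. At the end of every period we thus have $M(t)\ge t/121$, and \eqref{eq:miss} gives $Q(t)\ge(1/484-\epsilon)t-1$.
\end{proof}

Part (a) and Theorem~\ref{thm:main} show that the best worst-case mean queue length on this network, with $w=1/\epsilon$, is $e^{\Theta(1/\epsilon)}$. Part (b) covers every deterministic rule based on lane counts, including backpressure with deterministic tie-breaking. It also covers the proportional scheduler, which on this network serves every nonempty lane.

\section{Conclusions and Future Work}
\label{sec:concl}

We considered FIFO road networks with unlimited storage and metered entry, in which arrivals are bounded and drivers fix routes of bounded length on arrival. With spare capacity $\epsilon$ over windows of length $1/\epsilon$, the optimal worst-case mean queue length is $e^{\Theta(1/\epsilon)}$. A randomized controller attains this order without knowing the demand or any future turn.

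The result concerns the worst case, and we have not evaluated the controller in simulation. For stationary demand, backpressure methods have much smaller bounds in their own models. Our constant $C$ comes from the compactness argument in Lemma~\ref{lem:forced}, and its dependence on the size of the network is open. Other questions are which networks allow bounds polynomial in $1/\epsilon$, whether the same exponent can be reached from lane counts alone, and how lost time between phases affects it.

\begin{thebibliography}{99}
\small
\bibitem{W12} T. Wongpiromsarn, T. Uthaicharoenpong, Y. Wang, E. Frazzoli and D. Wang, ``Distributed traffic signal control for maximum network throughput,'' arXiv:1205.5938, 2012.
\bibitem{TE92} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol. 37, 1992.
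\bibitem{V13} P. Varaiya, ``Max pressure control of a network of signalized intersections,'' \emph{Transportation Research Part C}, vol. 36, 2013.
\bibitem{W14} T. Wongpiromsarn, T. Uthaicharoenpong, E. Frazzoli, Y. Wang and D. Wang, ``Throughput optimal distributed traffic signal control,'' arXiv:1407.1164, 2014.
\bibitem{G14} J. Gregoire, E. Frazzoli, A. de La Fortelle and T. Wongpiromsarn, ``Back-pressure traffic signal control with unknown routing rates,'' arXiv:1401.3357, 2014.
\bibitem{H17} P.-C. Hsieh et al., ``Throughput-optimal scheduling for multi-hop networked transportation systems with switch-over delay,'' arXiv:1701.03991, 2017.
\bibitem{Rev26} A. Al Asif, C. Tan, V. V. Gayah and H. Liu, ``A review of max-pressure traffic signal control algorithms: State of the art and research opportunities,'' arXiv:2611.04029, 2026.
\bibitem{BDW17} M. Bramson, B. D'Auria and N. Walton, ``Proportional switching in FIFO networks,'' arXiv:1412.4390, 2014.
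\bibitem{NC19} G. Nilsson and G. Como, ``Generalized proportional allocation policies for robust control of dynamical flow networks,'' arXiv:1907.02045, 2019.
\bibitem{B01} A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan and D. P. Williamson, ``Adversarial queuing theory,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{A01} M. Andrews, B. Awerbuch, A. Fern\'andez, T. Leighton, Z. Liu and J. Kleinberg, ``Universal-stability results and performance bounds for greedy contention-resolution protocols,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{LJA14} S. Lim, K. Jung and M. Andrews, ``Stability of the max-weight protocol in adversarial wireless networks,'' \emph{IEEE/ACM Trans. Networking}, vol. 22, 2014.
\bibitem{C19} V. Cholvi, P. Garncarek, T. Jurdzi\'nski and D. R. Kowalski, ``Optimal packet-oblivious stable routing in multi-hop wireless networks,'' arXiv:1909.12379, 2019.
\bibitem{BGL05} R. Bhattacharjee, A. Goel and Z. Lotker, ``Instability of FIFO at arbitrarily low rates in the adversarial queueing model,'' \emph{SIAM J. Computing}, vol. 34, 2005.
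\bibitem{AB03} M. Armony and N. Bambos, ``Queueing dynamics and maximal throughput scheduling in switched processing systems,'' \emph{Queueing Systems}, vol. 44, 2003.
\bibitem{Go90} S. J. Golestani, ``A stop-and-go queueing framework for congestion management,'' in \emph{Proc. ACM SIGCOMM}, 1990.
\bibitem{D13} A. Drucker, ``High-confidence predictions under adversarial uncertainty,'' \emph{ACM Trans. Computation Theory}, vol. 5, 2013.
\bibitem{QV19} M. Qiao and G. Valiant, ``A theory of selective prediction,'' arXiv:1902.04256, 2019.
\bibitem{Br96} M. Bramson, ``Convergence to equilibria for fluid models of FIFO queueing networks,'' \emph{Queueing Systems}, vol. 22, 1996.
\bibitem{DV98} R. A. DeVore, ``Nonlinear approximation,'' \emph{Acta Numerica}, vol. 7, 1998.
\bibitem{Ba15} N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior and C. Stein, ``A 2-competitive algorithm for online convex optimization with switching costs,'' in \emph{Proc. APPROX/RANDOM}, 2015.
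\end{thebibliography}

\end{document}
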